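# Riccati feedback laws and a two-player game for a class of infinite horizon control problems under star-shaped state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite horizon control problems with a compact state constraint, dynamics that become linear after a change of variables, and a Lagrangian that is a supremum of quadratics. Basco and Dower obtained a Riccati formula and a feedback law for these problems under an inward pointing condition that keeps the constraint inactive. We remove that condition and allow active, nonconvex constraints. If the transformed constraint set is star-shaped about the origin, the value function is everywhere the upper value of a game with a Riccati payoff. If it is star-shaped with respect to a ball about the origin and a finite cost condition holds, then from almost every initial state of finite cost each optimal control is a Riccati feedback. The Riccati equation depends on the optimal trajectory and carries a finite positive semidefinite measure on the contact times. In dimension at least two, among sets that are the closure of their interior and contain the origin in it, each geometric hypothesis is necessary for its conclusion to hold for all time dependent data.

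**Key words.** Optimal control; State constraints; Infinite horizon; Riccati equation; Two-player game; Star-shaped sets.

## 1. Introduction

State constraints make the adjoint arcs of a control problem jump, already in the convex case ([14]). Normal optimality conditions and regularity of the value function are usually derived from inward pointing conditions, on finite horizons ([5]) and on infinite ones ([1, 2]). See also [11] for an infinite horizon maximum principle with state constraints. Here we ask when the stronger structure of the linear quadratic regulator, a feedback given by a positive semidefinite solution of a Riccati equation, survives an active constraint.

The problem is to
$$\text{minimize}\quad \int_t^\infty \mathscr L(s,\xi(s),u(s))\,ds$$
subject to
$$\xi'=\nabla h(\xi)^{-1}\big(A(s)h(\xi)+B(s)u\big)\ \text{ a.e.},\qquad \xi(t)=x,\qquad \xi(\cdot)\subset\Omega. \tag{1.1}$$
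The set $\Omega\subset\mathbb R^n$ is nonempty and compact, $h$ is a $C^1$ diffeomorphism of $\mathbb R^n$, and
$$\mathscr L(s,\xi,u)=\sup_{\alpha\ge0}\{\langle h(\xi),Q(s,\alpha)h(\xi)\rangle-b(\alpha)\}+\langle u,Ru\rangle .$$
We write $W(t,x)$ for the value function and put $Z=h(\Omega)$.

Dower, McEneaney and Cantoni [7] represent finite horizon regulator problems with a convex barrier for a ball as two-player games solved by Riccati equations. Basco and Dower [3] introduced the class (1.1). For a fixed function $\alpha(\cdot)$, their Theorem 4.3 gives the value $\langle h(x),P^\alpha(t)h(x)\rangle-\int_t^\infty b(\alpha)\,ds$ and an optimal feedback, where $P^\alpha$ is the minimal solution of a Riccati equation. Their Corollary 4.4 treats $W$, assuming that a coupled Riccati and state system has a unique solution. Both results require the unconstrained optimal closed loop to point into $\Omega$, so the constraint does not alter the solution.

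This paper dispenses with that requirement. Under the integrability and sign assumptions H.3.1 below, we prove the following.

1. If $Z$ is star-shaped about the origin, then at every initial datum $W$ is the upper value of a game with a Riccati payoff, and every optimal control is an $L^2$ limit of Riccati feedback controls. If $Z$ is convex and symmetric, the lower value is also $W$ (Theorem 3.4). The game extends that of [3] by letting the maximizer put a price on the constraint.
2. If $Z$ is star-shaped with respect to a ball about the origin and the finite cost condition H.4.1 holds, then for almost every $x$ of finite cost every optimal control satisfies $u=-R^{-1}B^\star Ph(\xi)$, where $P\ge0$ solves
$$-dP=(A^\star P+PA-PBR^{-1}B^\star P+\bar Q)\,ds+dM .$$
The weight $\bar Q$ comes from the maximizing values of $\alpha$. The measure $M\ge0$ is built from normals at the contact points and is finite on the whole half-line. The value formula of [3] holds with two further terms, which we bound. As in [3, Corollary 4.4], $P$ depends on the trajectory, but its existence is now a conclusion. For an arbitrary compact $\Omega$, a geometric hypothesis is needed only along the trajectory (Theorem 4.2, Corollary 4.4).
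3. If $n\ge2$, $Z$ is the closure of its interior and $0\in\operatorname{int}Z$, each of these three geometric hypotheses is necessary for its conclusion to hold for all time dependent data (Theorem 4.7). Moreover, the exceptional initial states in item 2 do occur (Appendix).

Several ingredients are classical. Multipliers of quadratic constraints act as additional Riccati weights (see [7, 10]), and our minimax step is the separation argument of [8]. Obtaining multipliers for almost every value of a parameter, by differentiating the optimal value, is the idea behind Clarke's generic calmness [6] and Struwe's monotonicity trick [9]. Here the parameter is the scale of the initial state. Homogeneity turns its derivative into a bound on all the weights that does not depend on the horizon.

Section 2 fixes notation. The game is studied in Section 3. Section 4 contains the feedback laws and the necessity of the geometric conditions.

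## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball, $d_Z$ for the distance to $Z$, $\operatorname{co}$ for the convex hull and $^\star$ for the transpose. For a matrix, $P\ge0$ means symmetric and positive semidefinite. The total mass of a positive measure $\mu$ is $|\mu|$.

The set $Z$ is *star-shaped* if $\lambda Z\subset Z$ for all $\lambda\in[0,1]$. It is *star-shaped with respect to a ball* if there is $r>0$ such that $\operatorname{co}(\{z\}\cup r\mathbb B)\subset Z$ for all $z\in Z$.

Let $T_Z(y)$ be the contingent cone. The limiting normal cone $N_Z(y)$ is the upper limit of the polar cones $T_Z(y')^-$ as $y'\to y$ in $Z$. We denote by $N^1_Z(y)$ the set of its unit vectors, which is empty at interior points. We use three facts from [13, Chapter 6].

- The map $N_Z^1$ has closed graph.
- If $y$ is a nearest point of $Z$ to $\zeta\notin Z$, then $\omega=(\zeta-y)/|\zeta-y|$ lies in $N_Z^1(y)$, and for some $\varrho>0$
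$$\langle\omega,z-y\rangle\le\varrho|z-y|^2\qquad\forall z\in Z. \tag{2.1}$$
- Every point of the graph of $N_Z^1$ is a limit of such *proximal* pairs $(y,\omega)$.

**Lemma 2.1.** *Let $\zeta(\cdot)$ be a $C^1$ curve starting in $Z$. Suppose that $\langle\zeta(\tau)-y,\zeta'(\tau)\rangle\le0$ whenever $\zeta(\tau)\notin Z$ and $y$ is a nearest point of $Z$ to $\zeta(\tau)$. Then $\zeta(\cdot)\subset Z$.*

*Proof.* Since $d_Z(\zeta(\tau+\varepsilon))\le|\zeta(\tau+\varepsilon)-y|$, the continuous function $d_Z\circ\zeta$ has nonpositive upper right derivative wherever it is positive. It starts at zero, so it vanishes. ∎

Throughout, $A\in L^1_{\rm loc}(\mathbb R^+;\mathbb R^{n\times n})$, $B\in L^2_{\rm loc}(\mathbb R^+;\mathbb R^{n\times m})$, and $R$ is symmetric and positive definite. Put $S=BR^{-1}B^\star$ and $|u|_R^2=\langle u,Ru\rangle$. The substitution $z=h(\xi)$ turns the dynamics into $z'=Az+Bu$. A *pair* $(z,u)$ is a solution of this equation with $u\in L^2_{\rm loc}$.

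Let $\bar Q\ge0$ be locally integrable on $[t,\infty)$, and let $M\ge0$ be a locally finite matrix measure there. A *solution* of
$$-dP=(A^\star P+PA-PSP+\bar Q)\,ds+dM \tag{2.2}$$
is a locally bounded measurable function $P\ge0$ such that, for all $t\le s\le T$,
$$P(s)=P(T)+\int_s^T(A^\star P+PA-PSP+\bar Q)\,d\tau+M([s,T)).$$
The control generated from a given initial state by $u=-R^{-1}B^\star Pz$ is called a *Riccati control*.

**Lemma 2.2.** *If $P$ solves (2.2), every pair satisfies*
$$\int_s^T\big(|u|_R^2+\langle z,\bar Qz\rangle\big)+\int_{[s,T)}\langle z,dM\,z\rangle+\langle z,Pz\rangle(T)=\langle z,Pz\rangle(s)+\int_s^T|u+R^{-1}B^\star Pz|_R^2 . \tag{2.3}$$
*If $u$ is the Riccati control, then $p=Pz$ satisfies*
$$-dp=(A^\star p+\bar Qz)\,ds+dM\,z. \tag{2.4}$$

*Proof.* Locally, $P$ has bounded variation and $z$ is absolutely continuous. Apply the product rule to $\langle z,Pz\rangle$ and to $Pz$, and substitute (2.2). ∎

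## 3. Value function and two-player game representation

Put $g(s,z)=\sup_{\alpha\ge0}\{\langle z,Q(s,\alpha)z\rangle-b(\alpha)\}$.

**Hypothesis 3.1 (H.3.1).**

(i) $Q(s,\alpha)\ge0$ is measurable in $s$ and continuous in $\alpha$.

(ii) $b:\mathbb R^+\to\mathbb R^+$ is continuous and $\inf b=0$.

(iii) For each $\rho>0$, the function $\theta_\rho(s)=\sup_{|z|\le\rho}g(s,z)$ is finite and locally integrable.

This covers the data of [3, Section 4], where $Q$ is a multiple of the identity and $\mathscr L$ is finite and nonnegative. Under H.3.1, $g(s,\cdot)$ is convex, nonnegative and zero at the origin. Moreover,
$$\rho^2\|Q(s,\alpha)\|\le\theta_\rho(s)+b(\alpha),\qquad g(s,\lambda z)\le\lambda^2g(s,z)\quad(0\le\lambda\le1). \tag{3.1}$$

For a closed set $C$, define
$$I(z,u)=\int_t^\infty\big(g(s,z)+|u|_R^2\big)\,ds,\qquad V_C(t,y)=\inf\{I(z,u):z(t)=y,\ z(\cdot)\subset C\},$$
with $\inf\emptyset=+\infty$. Thus $W(t,x)=V_Z(t,h(x))$. A pair is *feasible* if $z(\cdot)\subset Z$. We speak of optimal pairs only when the value is finite.

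**Proposition 3.2.** *Assume H.3.1. Then $V_C(t,\cdot)$ is lower semicontinuous, and the infimum is attained when it is finite.*

*Proof.* Consider pairs $(z_j,u_j)$ in $C$ with bounded costs and $z_j(t)\to y$. Along a subsequence, $u_j\rightharpoonup u$ in $L^2(t,\infty)$, and then $z_j\to z$ locally uniformly. The limit pair stays in $C$. Fatou's lemma and weak lower semicontinuity of the norm give $I(z,u)\le\liminf I(z_j,u_j)$. Both claims follow. ∎

Fix $(t,x)\in\mathbb R^+\times\Omega$ and put $y=h(x)$. A *strategy* of the maximizer is a triple $\sigma=(T,\alpha,M)$. Here $T>t$, the function $\alpha:[t,T]\to\mathbb R^+$ is bounded and measurable, and $M=\sum_iM_i\delta_{s_i}$ is a finite sum with distinct $s_i\in(t,T)$ and $M_i\ge0$. Put $Q^\sigma=Q(\cdot,\alpha(\cdot))$ and $b^\sigma=b(\alpha(\cdot))$ on $[t,T]$, and extend both by zero. They are integrable by (3.1).

Let $P^\sigma$ be the solution of (2.2), with weights $Q^\sigma$ and $M$, that vanishes on $[T,\infty)$. It is constructed between consecutive atoms, because the ordinary Riccati equation with positive semidefinite weight and final value has a unique backward solution, which is global and positive semidefinite ([4]). By (2.3), every pair starting at $y$ satisfies
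$$\langle y,P^\sigma(t)y\rangle-\int b^\sigma\le I(z,u)+\int\langle z,dM\,z\rangle . \tag{3.2}$$

The minimizer chooses a continuous path $\eta:[t,\infty)\to Z$ with $\eta(t)=y$. This path is not subject to any dynamics. The payoff and the two values are
$$G(\eta,\sigma)=\langle y,P^\sigma(t)y\rangle-\int b^\sigma-\int\langle\eta,dM\,\eta\rangle,\qquad W^+=\inf_\eta\sup_\sigma G,\qquad W^-=\sup_\sigma\inf_\eta G .$$
For $M=0$, the payoff is the finite horizon form of the expression in [3, Theorem 4.3].

We first treat convex constraints. Given any set $\Sigma\subset(t,\infty)\times\mathbb R^n$, call a pair *$\Sigma$-admissible* if $|\langle\nu,z(s)\rangle|\le1$ for all $(s,\nu)\in\Sigma$. Let $U_\Sigma(y)$ be the infimum of $I$ over such pairs with $z(t)=y$. A *$\Sigma$-strategy* is a strategy together with a finitely supported positive measure $\mu$ on $\Sigma\cap\{s<T\}$ such that
$$M(E)=\int_{E\times\mathbb R^n}\nu\nu^\star\,d\mu(s,\nu). \tag{3.3}$$
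Its *price* is $c(\sigma)=\int b^\sigma+|\mu|$.

**Lemma 3.3.** *Assume H.3.1. For every $y\in\mathbb R^n$,*
$$U_\Sigma(y)=\sup_\sigma\{\langle y,P^\sigma(t)y\rangle-c(\sigma)\},$$
*where $\sigma$ ranges over $\Sigma$-strategies. The horizon $T$ may be required to exceed any given number.*

*Proof.* The inequality $\ge$ follows from (3.2). For $u\in L^2(t,\infty)$, with trajectory $z$ from $y$, put
$$F(u,\sigma)=\int_t^\infty\big(|u|_R^2+\langle z,Q^\sigma z\rangle-b^\sigma\big)\,ds+\int\big(\langle\nu,z(s)\rangle^2-1\big)\,d\mu .$$
This function of $u$ is convex, continuous and coercive. By (2.3), its minimum is $\langle y,P^\sigma(t)y\rangle-c(\sigma)$. Prolonging $\alpha$ to $[t,T']$ by a constant $\alpha_0$ lowers $F$ by at most $(T'-T)b(\alpha_0)$, which can be made arbitrarily small. This proves the assertion about $T$.

If $(z,u)$ is not admissible, then $\sup_\sigma F(u,\sigma)=+\infty$. Otherwise the supremum is $I(z,u)$. To see this, take $\mu=0$ and let $\alpha(s)$ be the best of the first $j$ terms of a dense sequence in $\mathbb R^+$. Then use monotone convergence in $j$ and in $T$.

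Let $\gamma<\gamma'<U_\Sigma(y)$. The weakly compact sets $\{F(\cdot,\sigma)\le\gamma'\}$ have empty intersection, so finitely many of them do. After prolongation we have strategies $\sigma_1,\dots,\sigma_N$ with a common horizon $T$ and $\max_iF(u,\sigma_i)>\gamma$ for all $u$. The open convex set
$$\{a\in\mathbb R^N:\ \text{for some }u,\ a_i>F(u,\sigma_i)-\gamma\ \text{ for all }i\}$$
does not contain $0$. Separation gives $\beta_i\ge0$ with $\sum\beta_i=1$ and $\sum\beta_iF(u,\sigma_i)\ge\gamma$ for all $u$.

Divide $[t,T]$ into $j$ equal intervals, and divide each of these into $N$ pieces of relative lengths $\beta_i$. Let $\sigma^j$ use $\alpha_i$ on the $i$th pieces, together with the measure $\sum\beta_i\mu_i$. Then $Q^{\sigma^j}\rightharpoonup\sum\beta_iQ^{\sigma_i}$ and $b^{\sigma^j}\rightharpoonup\sum\beta_ib^{\sigma_i}$ in $L^1$. The minimizers $u_j$ of $F(\cdot,\sigma^j)$ are bounded in $L^2$. Along a subsequence they converge weakly to some $u$, and their trajectories converge uniformly on $[t,T]$. Hence
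$$\liminf_jF(u_j,\sigma^j)\ge\sum\beta_iF(u,\sigma_i)\ge\gamma .$$
Letting $\gamma\uparrow U_\Sigma(y)$ finishes the proof. ∎

**Theorem 3.4.** *Assume H.3.1 and that $Z$ is star-shaped. For every $(t,x)\in\mathbb R^+\times\Omega$:*

(i) *$W(t,x)=W^+(t,x)$.*

(ii) *$W^-(t,x)=V_C(t,h(x))$, where $C=\operatorname{co}(Z\cup-Z)$. In particular, $W^-=W=W^+$ if $Z$ is convex and $Z=-Z$.*

(iii) *Every optimal control is the limit in $L^2(t,\infty)$ of the Riccati controls of a sequence $P^{\sigma_k}$.*

*Proof.* (i) Taking $\eta=z$ for a feasible pair, (3.2) gives $W^+\le W$.

Conversely, fix $\eta$ and put $\Sigma=\{(s,\nu):s>t,\ |\langle\nu,\eta(s)\rangle|\le1\}$. Every $\Sigma$-strategy has $\int\langle\eta,dM\,\eta\rangle\le|\mu|$. So Lemma 3.3 gives $\sup_\sigma G(\eta,\sigma)\ge U_\Sigma(y)$.

For a $\Sigma$-admissible pair, $z(s)$ lies in the segment $[-\eta(s),\eta(s)]$. Before the first zero of $z$ we therefore have $z=\beta\eta$, where $\beta$ is continuous and nonvanishing, $|\beta|\le1$ and $\beta(t)=1$. Thus $0<\beta\le1$, and $z$ stays in $Z$ until that time. Switching the control off at the first zero, if there is one, yields a feasible pair of no greater cost. Hence $U_\Sigma(y)\ge W(t,x)$.

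(ii) Since $Z$ is path connected,
$$\inf_\eta G(\eta,\sigma)=\langle y,P^\sigma(t)y\rangle-\int b^\sigma-\sum_i\max_{\zeta\in Z}\langle\zeta,M_i\zeta\rangle .$$
Each maximum is unchanged when $Z$ is replaced by $C$, so (3.2) gives $W^-\le V_C$. For the reverse inequality, apply Lemma 3.3 with
$$\Sigma=(t,\infty)\times\{\nu:|\langle\nu,\zeta\rangle|\le1\ \ \forall\zeta\in Z\}.$$
By the bipolar theorem, the admissible pairs are exactly those that stay in $C$.

(iii) Let $(\bar z,\bar u)$ be optimal, and let $u^\sigma$ be the Riccati control of $P^\sigma$. It minimizes the quadratic functional $\int(|u|_R^2+\langle z,Q^\sigma z\rangle)+\int\langle z,dM\,z\rangle$, with minimum $\langle y,P^\sigma(t)y\rangle$. Expanding this functional about $u^\sigma$ gives
$$\int_t^\infty|\bar u-u^\sigma|_R^2\le W(t,x)-G(\bar z,\sigma).$$
By (i), the right side can be made arbitrarily small. ∎

## 4. Optimal synthesis

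We now look for a Riccati feedback that is exactly optimal. Unless stated otherwise, $\Omega$ is any compact set.

**Hypothesis 4.1 (H.4.1).** H.3.1 holds, and there are arbitrarily large times $s$ for which $\{h(x):W(s,x)<\infty\}$ spans $\mathbb R^n$.

A point $y\in\partial Z$ is *radial* if $\langle\omega,y\rangle>0$ for all $\omega\in N_Z^1(y)$. This condition involves neither $A$, $B$ nor the cost.

Put $x_\lambda=h^{-1}(\lambda h(x))$. When $W(t,x)<\infty$, define
$$D(t,x)=\liminf_{\lambda\uparrow1}\frac{W(t,x)-W(t,x_\lambda)}{1-\lambda}.$$
We call $(t,x)$ *regular* if $W(t,x)<\infty$ and $D(t,x)<+\infty$.

Let $\mathcal Q(s,z)$ be the set of limits of $Q(s,\alpha_k)$ along maximizing sequences $\alpha_k$ for $g(s,z)$. By (3.1) with $\rho>|z|$, such sequences satisfy $\limsup\|Q(s,\alpha_k)\|\le\theta_\rho(s)/(\rho^2-|z|^2)$. So $\mathcal Q(s,z)$ is nonempty and compact.

**Theorem 4.2.** *Assume H.4.1. Let $(t,x)$ be regular, let $(\bar\xi,\bar u)$ be optimal at $(t,x)$, and put $\bar z=h(\bar\xi)$. Suppose that every point of $\partial Z$ in the closure of $\bar z([t,\infty))$ is radial. Then there exist*

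- *a locally integrable $\bar Q$ with $\bar Q(s)\in\operatorname{co}\mathcal Q(s,\bar z(s))$ a.e.,*
- *a finite positive measure $\mu$ on*
$$\mathcal N=\big\{\big(s,\ \omega/\langle\omega,\bar z(s)\rangle\big):s\ge t,\ \bar z(s)\in\partial Z,\ \omega\in N^1_Z(\bar z(s))\big\},$$
*for which the measure $M$ in (3.3) is finite, and*
- *a solution $P\ge0$ of (2.2) on $[t,\infty)$,*

*such that, with $\bar b=\langle\bar z,\bar Q\bar z\rangle-g(\cdot,\bar z)\ge0$, the following hold.*

(i) *$\bar u(s)=-R^{-1}B^\star(s)P(s)h(\bar\xi(s))$ for a.e. $s\ge t$.*

(ii) *The limit $\kappa=\lim_{s\to\infty}\langle\bar z(s),P(s)\bar z(s)\rangle$ exists, and*
$$W(t,x)=\langle h(x),P(t)h(x)\rangle-\int_t^\infty\bar b\,ds-|\mu|-\kappa .$$

(iii) *$\int_t^\infty\bar b\,ds+|\mu|+\kappa\le\frac12D(t,x)-W(t,x)$.*

(iv) *$\kappa=0$ if $\liminf_{s\to\infty}d_{\partial Z}(\bar z(s))>0$ and $\int_t^\infty g(s,\lambda\bar z(s))\,ds<\infty$ for some $\lambda>1$.*

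**Proposition 4.3.** *Assume H.3.1 and fix $t$.*

(a) *For each unit vector $e$, the set of $\lambda>0$ at which $(t,h^{-1}(\lambda e))$ has finite value but is not regular has measure zero. Almost every $x$ with $W(t,x)<\infty$ gives a regular datum.*

(b) *If $Z$ is convex, $W(t,x)<\infty$, and $W(t,x_\lambda)<\infty$ for some $\lambda>1$, then $(t,x)$ is regular.*

(c) *If $Z$ is star-shaped and $W(t,x)<\infty$, then*
$$\int_0^1(D-2W)(t,x_\lambda)\,\lambda^{-3}\,d\lambda\le W(t,x).$$

Part (c) controls the right side of (iii), on average along a ray, by the value alone.

**Corollary 4.4.** *Assume H.4.1 and that $Z$ is star-shaped with respect to a ball. For every $t$ and almost every $x$ with $W(t,x)<\infty$, the conclusions of Theorem 4.2 hold for every optimal pair. If $Z$ is also convex, they hold at every interior point of $\{W(t,\cdot)<\infty\}$.*

*Suppose in addition that $b(\alpha)\to\infty$ as $\alpha\to\infty$, and that $g(s,z)$ has a unique maximizer $\hat\alpha(s,z)$ for $z\in Z$. Then at these initial data $(P,\bar\xi)$ solves*
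$$\begin{cases}-dP=\big(A^\star P+PA-PSP+Q(s,\hat\alpha(s,h(\xi)))\big)\,ds+dM,\\ \xi'=\nabla h(\xi)^{-1}(A-SP)h(\xi),\qquad \xi(t)=x,\end{cases}$$
*and $\bar b(s)=b(\hat\alpha(s,\bar z(s)))$ a.e.*

**Remark 4.5.**

(a) The situation of [3, Theorem 4.3] is the case $\mu=0$, $\kappa=0$. Freeze $\alpha(\cdot)$, take $Q(s,\cdot)\equiv Q^\alpha(s)$, and drop the additive term $\int b(\alpha)$. If the closed loop of the minimal solution $P^\alpha$ leaves $\Omega$ invariant, then $W(t,x)=\langle h(x),P^\alpha(t)h(x)\rangle$ is the unconstrained value. The optimal pair remains optimal when $Z$ is enlarged to a ball about the origin, and $D\le2W$. So (iii) forces $\mu=0$ and $\kappa=0$. (The feedback is printed in [3] without the factor $R^{-1}$.)

In the next three examples, $n=m=1$, $h=\mathrm{id}$, $\Omega=[-1,1]$, $R=1$, $Q=0$, $b=0$ and $t=0$.

(b) The solution $P$ need not be minimal. For $A=B=1$, bounded trajectories satisfy $x=-\int_0^\infty e^{-s}u\,ds$. Hence $W=2x^2$ and $\bar u=-2\bar\xi$. For $0<|x|<1$ we get $M=0$ and $P\equiv2$, while the minimal solution is $0$.

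(c) The term $\kappa$ is needed, and (iii) is sharp. Let $B=\mathbf 1_{[0,1]}$. Let $A=0$ on $[0,1]$ and $A>0$ afterwards, with $\int A=\log2$. For $\frac12<x<1$ we have $W=(x-\frac12)^2$, and the optimal trajectory tends to $1$ without reaching it. Thus $\mu=0$ and $\kappa=\frac12(x-\frac12)=\frac12D-W$.

(d) The spanning condition cannot be omitted. If $B=\mathbf 1_{[0,1]}$ and $A=\mathbf 1_{(1,\infty)}$, every feasible trajectory vanishes at time $1$. No locally bounded linear feedback achieves this from $x\neq0$.

### 4.1. Proofs

*Proof of Theorem 4.2.* Write $y=h(x)$, $w=W(t,x)$ and $D=D(t,x)$.

**Step 1: convex problems along the trajectory.** There are $r,\delta_0>0$ such that
$$\langle\omega,\bar z(s)\rangle\ge r\quad\text{whenever } s\ge t,\ \ y'\in Z,\ \ |y'-\bar z(s)|\le\delta_0,\ \ \omega\in N_Z^1(y').$$
Otherwise, compactness and the closed graph of $N_Z^1$ would produce a nonradial boundary point in the closure of the trajectory.

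Choose $\rho>0$ with $Z\subset\frac\rho2\mathbb B$. For $0<\delta\le\delta_0$, put
$$\Sigma_\delta=\Big\{\Big(s,\frac{\omega}{\langle\omega,\bar z(s)\rangle}\Big):s>t,\ y'\in Z,\ |y'-\bar z(s)|\le\delta,\ \omega\in N^1_Z(y')\Big\},$$
$$\Sigma'=(t,\infty)\times\{\nu:|\nu|=1/\rho\}.$$
We have $\langle\nu,\bar z(s)\rangle=1$ on $\Sigma_\delta$ and $|\langle\nu,\bar z(s)\rangle|\le\frac12$ on $\Sigma'$. On both sets, $|\nu|\le C_0:=\max(1/r,1/\rho)$. We claim that
$$U_{\Sigma_\delta\cup\Sigma'}(\lambda y)\ge w-(1-\lambda)D\qquad(0\le\lambda<1). \tag{4.1}$$

Let $(z,u)$ be admissible from $\lambda y$, with finite cost. The constraints in $\Sigma'$ give $|z|\le\rho$. Fix $s>t$ and consider
$$z_\varepsilon(s)=\bar z(s)+\varepsilon(z(s)-\bar z(s)),\qquad 0\le\varepsilon\le\min\big(1,\delta/(4\rho)\big).$$
Any nearest point $y'$ of $Z$ to $z_\varepsilon(s)$ lies within $\delta$ of $\bar z(s)$. Admissibility therefore gives $\langle\omega,z(s)-\bar z(s)\rangle\le0$ for all $\omega\in N_Z^1(y')$. Lemma 2.1, applied in the variable $\varepsilon$, shows that $z_\varepsilon(s)\in Z$. By continuity this also holds at $s=t$.

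So $z_\varepsilon$ is feasible from $(1-\varepsilon(1-\lambda))y$, and convexity of $I$ gives
$$W(t,x_{1-\varepsilon(1-\lambda)})\le w+\varepsilon(I(z,u)-w).$$
Letting $\varepsilon\downarrow0$ yields $(1-\lambda)D\ge w-I(z,u)$. The zero pair, with $\lambda=0$, shows that $D\ge w$. Hence $D$ is finite and (4.1) holds.

**Step 2: a maximizing sequence of bounded price.** Take $\lambda_k\uparrow1$ and $\delta_k\downarrow0$. By (4.1) and Lemma 3.3, there are $(\Sigma_{\delta_k}\cup\Sigma')$-strategies, with horizons $T_k\to\infty$, such that
$$\lambda_k^2\pi_k-c_k\ge w-(1-\lambda_k)D-(1-\lambda_k)^2. \tag{4.2}$$
Here $\alpha_k,Q_k,b_k,\mu_k,P_k$ denote the objects attached to the $k$th strategy, $c_k$ is its price, and $\pi_k=\langle y,P_k(t)y\rangle$.

Put $\Delta_k=g(\cdot,\bar z)-\langle\bar z,Q_k\bar z\rangle+b_k\ge0$. Identity (2.3) along $(\bar z,\bar u)$ reads
$$w-(\pi_k-c_k)=\int_t^\infty|\bar u+R^{-1}B^\star P_k\bar z|_R^2+\int_t^\infty\Delta_k+\int\big(1-\langle\nu,\bar z(s)\rangle^2\big)\,d\mu_k . \tag{4.3}$$
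The three terms on the right are nonnegative, so $\pi_k-c_k\le w$. Combining this with (4.2) and $\pi_k\ge0$, we obtain
$$\pi_k\le\frac{D+1-\lambda_k}{1+\lambda_k},\qquad \pi_k-c_k\to w .$$
After passing to a subsequence, $c_k\to c\le\frac12D-w$. All three terms in (4.3) tend to zero. In particular $\mu_k(\Sigma')\to0$, and we may assume that $\Delta_k\to0$ a.e.

**Step 3: compactness.** For a bounded measurable set $E\subset[t,\infty)$ and any $a>0$, (3.1) gives
$$\int_E\|Q_k\|\le a^{-2}\Big(\int_E\theta_a+c_k\Big).$$
Thus $(Q_k)$ is uniformly integrable on bounded intervals. By the Dunford–Pettis theorem, we may assume that $Q_k\rightharpoonup\bar Q$ in $L^1$ on each of them.

For a.e. $s$, the sequence $\alpha_k(s)$ is maximizing for $g(s,\bar z(s))$. Hence the distance from $Q_k(s)$ to $\mathcal Q(s,\bar z(s))$ tends to zero, and Mazur's lemma gives $\bar Q(s)\in\operatorname{co}\mathcal Q(s,\bar z(s))$ a.e. The definition of $\Delta_k$ shows that $b_k\rightharpoonup\bar b$ in $L^1$ on bounded intervals. So $\bar b\ge0$.

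We may also assume that $\mu_k$ converges vaguely on $[t,\infty)\times C_0\mathbb B$ to a finite measure $\mu$. Since $N_Z^1$ has closed graph, each point outside $\mathcal N$ has a neighborhood that misses $\Sigma_{\delta_k}$ for large $k$. Together with $\mu_k(\Sigma')\to0$, this shows that $\mu$ is carried by $\mathcal N$. The total trace of $M$ is at most $C_0^2|\mu|$.

Next we bound $P_k$. Let $T>t$ be one of the times in H.4.1, and let $V_Z(T,y')<\infty$. Applying (2.3) to an optimal pair from $(T,y')$ gives
$$\langle y',P_k(T)y'\rangle\le V_Z(T,y')+\int b_k+C_0^2\rho^2|\mu_k| .$$
These vectors $y'$ span $\mathbb R^n$ and $P_k(T)\ge0$, so $P_k(T)$ is bounded. Applying (2.3) with $u=0$ gives a constant $C_T$, independent of $k$, such that
$$\|P_k(s)\|\le C_T\Big(\|P_k(T)\|+\int_t^T\|Q_k\|+C_0^2|\mu_k|\Big),\qquad t\le s\le T .$$
The Riccati equation now bounds the variation of $P_k$ on $[t,T]$. By Helly's theorem and a diagonal argument, we may assume that $P_k$ converges pointwise on $[t,\infty)$ to some $P\ge0$.

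Let $E_0$ be the countable set of times $s>t$ with $\mu(\{s\}\times\mathbb R^n)>0$. The integral form of (2.2) passes to the limit for all $s,T\notin E_0$. Redefine $P$ on $E_0$ by its left limits along the complement of $E_0$. Then $P$ solves (2.2), and $P(t)$ is unchanged.

**Step 4: the conclusions.** Fatou's lemma, applied to the first term in (4.3), gives (i). Also $\langle y,P(t)y\rangle=\lim\pi_k=w+c$. Since $\langle\nu,\bar z(s)\rangle=1$ on $\mathcal N$, identity (2.3) becomes
$$w+c=\int_t^T\big(|\bar u|_R^2+g(s,\bar z)+\bar b\big)\,ds+\mu([t,T)\times\mathbb R^n)+\langle\bar z,P\bar z\rangle(T).$$
Letting $T\to\infty$ shows that $\kappa$ exists and that $c=\int\bar b+|\mu|+\kappa$. This proves (ii) and (iii).

Now assume the hypotheses of (iv). For large $k$, the sets $\Sigma_{\delta_k}$ lie over one bounded time interval, so $|\mu_k|\to|\mu|$. Moreover,
$$g(s,\lambda\bar z)\ge\lambda^2\langle\bar z,Q_k\bar z\rangle-b_k\ge(\lambda^2-1)b_k-\lambda^2\Delta_k .$$
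Thus $\limsup_k\int_T^\infty b_k\to0$ as $T\to\infty$, and so $\int b_k\to\int\bar b$. Hence $c=\int\bar b+|\mu|$, that is, $\kappa=0$. ∎

*Proof of Proposition 4.3.* (a) The first assertion is a case of the Denjoy–Young–Saks theorem ([12, Chapter IX]). We include a short proof. Put $f(\lambda)=V_Z(t,\lambda e)$. The exceptional set $E$ consists of points where $f$ is finite and has left derivative $+\infty$. It is the union of the sets
$$E_j=\{\lambda\in E:\ f(\lambda)\le j,\ \ f\le f(\lambda)\text{ on }(\lambda-1/j,\lambda)\}.$$
If $J$ is an interval shorter than $1/j$, the restriction of $f$ to $E_j\cap J$ is bounded and nondecreasing. Extend it to a nondecreasing function on $J$. The extension has no finite derivative at any point of $E_j\cap J$ that is a limit from the left of that set. The remaining points of the set are countable. By Lebesgue's theorem on monotone functions, $E$ is null.

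For $V_Z(t,y)<\infty$, nonregularity means that for each integer $i$ there is an integer $j$ with
$$V_Z(t,\lambda y)\le V_Z(t,y)-i(1-\lambda)\qquad\forall\lambda\in(1-1/j,1).$$
By lower semicontinuity, it suffices to test rational $\lambda$. So the set of such $y$ is Borel, and integration in polar coordinates shows that it is null. Its image under $h^{-1}$ is null too.

(b) The function $f(\lambda)=W(t,x_\lambda)$ is convex. Its left difference quotients at $1$ are bounded above by a finite right difference quotient.

(c) Scaling a feasible pair by a factor in $[0,1]$ keeps it feasible. By (3.1), $\chi(\lambda)=\lambda^{-2}W(t,x_\lambda)$ is therefore nonnegative and nondecreasing on $(0,1]$. Where $\chi$ is differentiable, $(D-2W)(t,x_\lambda)=\lambda^3\chi'(\lambda)$. Finally, $\int_0^1\chi'\le\chi(1)$. ∎

*Proof of Corollary 4.4.* All boundary points are radial, by Proposition 4.6 below. So the first part follows from Theorem 4.2 and Proposition 4.3. Under the additional assumptions, $b$ is bounded along any maximizing sequence, because $Q$ is. The sequence is therefore bounded, and it converges to $\hat\alpha(s,z)$. Hence $\mathcal Q(s,z)=\{Q(s,\hat\alpha(s,z))\}$. ∎

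### 4.2. The geometric conditions

**Proposition 4.6.** *All points of $\partial Z$ are radial if and only if $Z$ is star-shaped with respect to a ball.*

*Proof.* If all boundary points are radial, compactness gives $r>0$ with $\langle\omega,y\rangle\ge r$ on the graph of $N_Z^1$. For $z\in Z$ and $q\in r\mathbb B$, put $\zeta(\tau)=q+e^{-\tau}(z-q)$. Suppose $\zeta(\tau)=y+d\omega$, where $y$ is a nearest point of $Z$ and $d=d_Z(\zeta(\tau))>0$. Then $\langle\omega,\zeta'(\tau)\rangle=\langle\omega,q-y\rangle-d<0$. By Lemma 2.1, the segment $[q,z]$ lies in $Z$.

Conversely, star-shapedness with respect to $r\mathbb B$ gives $r\mathbb B-y\subset T_Z(y)$. Thus $\langle\omega,y\rangle\ge r|\omega|$ for all $\omega\in T_Z(y)^-$, and this inequality passes to limiting normals. ∎

For $h=\mathrm{id}$, the geometric hypothesis of [3, Section 4.2] is $|x-\delta\omega|<\delta$ for all $\omega\in N^1_\Omega(x)$, which implies that every boundary point is radial. There it is combined with a constant, sufficiently negative definite $A$. Corollary 4.4 asks only for H.4.1 instead.

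In the next statement, "all data" means all $m,A,B,R,Q,b$ that satisfy H.4.1 for the given $Z$.

**Theorem 4.7.** *Let $n\ge2$. Suppose that $Z$ is the closure of its interior and that $0\in\operatorname{int}Z$.*

(a) *The following are equivalent: $Z$ is star-shaped; $W^+=W$ for all data; for all data, every optimal control is an $L^2$ limit of Riccati controls.*

(b) *$Z$ is star-shaped with respect to a ball if and only if, for all data, all $t$ and almost every $x$ with $W(t,x)<\infty$, some optimal pair $(\bar z,\bar u)$ is generated by a solution of (2.2) with $\bar Q\in\operatorname{co}\mathcal Q(\cdot,\bar z)$ a.e. and $M$ finite.*

(c) *$W^-=W$ for all data if and only if $Z$ is convex and $Z=-Z$.*

*Proof.* Sufficiency is contained in Theorem 3.4 and Corollary 4.4. The counterexamples have $t=0$, $m=n$, $R=I$, $Q=0$, $b=0$ and smooth $A,B$. We write $\varphi$ for a smooth nonnegative function with $\int\varphi^2=1$, compactly supported in the interval where it is used.

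**Case 1: $Z$ is not star-shaped.** We show that all the properties in (a), (b) and (c) fail.

Since $Z$ is the closure of its interior, there is $y_0\in\operatorname{int}Z$ with $[0,y_0]\not\subset Z$. Let $\vartheta\in(0,1)$ be the least number with $[\vartheta y_0,y_0]\subset Z$. The closed set $Z'=\{z:[\vartheta z,z]\subset Z\}$ contains $y_0$, but it does not contain $\lambda y_0$ for $\vartheta\le\lambda<1$.

Take $B=\varphi I$, supported in $(0,1)$. Take $A=-aI$, where $a\ge0$ is supported in $(1,2)$ and $e^{-\int a}=\vartheta$. Then H.4.1 holds, and feasibility after time $1$ means $z(1)\in Z'$.

For $y$ in a small open ball $O$ about $y_0$, the segments from $y$ to its nearest points $y'\in Z'$ lie in $Z$. By the Cauchy–Schwarz inequality, $V_Z(0,y)=f(y):=d_{Z'}(y)^2$, and the optimal controls are $\varphi\,(y'-y)$. The function $f$ is Lipschitz on $O$. Where it is differentiable, $y'$ is unique and $\nabla f(y)=2(y-y')$.

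If $\langle\nabla f(y),y\rangle\ge0$ a.e. in $O$, then $f$ would be nondecreasing along almost every ray in $O$, and by continuity along every ray. This contradicts $f(\lambda y_0)>f(y_0)=0$ for $\lambda<1$ near $1$. So $\langle y'-y,y\rangle>0$ on a set of positive measure. On this set, the optimal trajectory satisfies $|z(1)|>|y|$.

Along a Riccati control, $(|z|^2)'=-2\varphi^2\langle z,Pz\rangle\le0$ on $[0,1]$. Thus $|z(1)|\le|y|$ for Riccati controls and for their $L^2$ limits, and none of them is optimal. Finally, take $\eta\equiv y$ and apply (3.2) with $u=0$. This gives $W^-\le W^+\le0<W$ on the same set.

**Case 2: $Z$ is star-shaped but differs from $C=\operatorname{co}(Z\cup-Z)$.** Choose $r\mathbb B\subset Z$, a point $y$ with $|y|=r$, and $y_1\in C\setminus Z$. Keep $B$ as in Case 1. Let $A$ be supported in $(1,2)$, with a flow that first rotates $y$ onto the ray through $y_1$ and then stretches it to $y_1$. The uncontrolled trajectory stays in $C$ but leaves $Z$. Theorem 3.4 and Proposition 3.2 give $W^-=0<W\le|y|^2$ at this initial state. This completes (c).

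**Case 3: $Z$ is star-shaped, but not with respect to a ball.** We construct data for which the property in (b) fails on an open set of initial states.

After rescaling, $r\mathbb B\subset Z\subset\mathbb B$ and $Z$ contains a unit vector $e$. By Proposition 4.6, there are proximal pairs $(y,\omega)$ with $\langle\omega,y\rangle$ below any prescribed positive number. Put $\ell=8/r$, $\vartheta=r/\ell$ and $H=(\ell+1)^2$.

*Reduction to discrete time.* Let $C_j$ be invertible matrices, and let $L_j$ satisfy $\det L_j>0$ and $\|L_j\|\le\ell$. By polar decomposition, $I$ is joined to $L_j$ by a smooth path of invertible matrices of norm at most $\ell$. On the four quarters of $[j-1,j]$, choose smooth coefficients, compactly supported in each quarter, as follows.

1. $B=0$, and the flow contracts radially by the factor $\vartheta$.
2. $B=0$, and the flow follows the path from $I$ to $L_j$.
3. $A=0$ and $B=\vartheta\varphi C_j$.
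4. $B=0$, and the flow expands radially by the factor $1/\vartheta$.

With $z_j=z(j)$ and $v_j=\int_{j-1}^j\varphi u$, we get
$$z_j=L_jz_{j-1}+C_jv_j .$$
The cost of stage $j$ is at least $|v_j|^2$, with equality for $u=\varphi v_j$. If $z_{j-1},z_j\in Z$, this control is feasible: the motion is radial in the first and last quarters, and stays in $r\mathbb B$ in the other two. Hence an optimal trajectory minimizes $\sum|v_j|^2$ subject to $z_j\in Z$. Any point of $Z$ can be sent to $0$ in one stage, so H.4.1 holds.

*Choice of the stages.* Odd stages will bring the component along $e$ close to $1$. Even stages will force a push along a nearly tangential normal.

Put $\gamma_1=1$. Given $\gamma_k\in(0,1]$, choose a proximal pair $(y_k,\omega_k)$ with $\langle\omega_k,y_k\rangle\le\gamma_k/(4H)$, and let $\varrho_k$ be its constant in (2.1). Note that $|y_k|\ge r$. Then choose $\varepsilon_k>0$ such that
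$$\frac{2H\varepsilon_k}{\gamma_k}\le\frac r2,\qquad \varepsilon_k\Big(1+\frac H{\gamma_k}+\frac{4\varrho_kH^2}{\gamma_k^2}\Big)\le\frac14, \tag{4.4}$$
and put $\gamma_{k+1}=\varepsilon_k/H$. Define the matrices as follows.

- $L_1=\ell I$, and $L_{2k+1}$ is $4/|y_k|$ times a rotation that takes $y_k/|y_k|$ to $e$.
- $C_{2k-1}$ equals $\gamma_k^{-1/2}$ on $\mathbb Re$ and $\varepsilon_k^{-1/2}$ on $e^\perp$.
- $L_{2k}e=y_k+\varepsilon_k\omega_k$, the restriction of $L_{2k}$ to $e^\perp$ has norm at most $\varepsilon_k^2$, and $\det L_{2k}>0$.
- $C_{2k}=\varepsilon_k^{1/2}I$.

Any transition between points of $Z$ at stage $2k+1$ costs at most $H\gamma_{k+1}=\varepsilon_k$.

*Optimal trajectories.* Let $z_0$ lie in the open set $\{|z|<r,\ \langle e,z\rangle>r/4\}$, and take any optimal trajectory. Put $a_k=\langle e,L_{2k-1}z_{2k-2}\rangle$. We prove by induction that
$$a_k\ge2,\qquad |v_{2k}|\ge\tfrac12\varepsilon_k^{1/2}. \tag{4.5}$$

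Clearly $a_1\ge2$. Suppose $a_k\ge2$, and write $z_{2k-1}=(1-d)e+q$ with $q\perp e$. Then $0\le d\le2$ and $|q|\le1$. The competing continuation $e,y_k,0,0,\dots$ from $z_{2k-2}$ costs at most $\gamma_k(a_k-1)^2+(H+2)\varepsilon_k$. The optimal continuation costs at least $\gamma_k(a_k-1+d)^2+|v_{2k}|^2$. Therefore
$$2\gamma_kd+|v_{2k}|^2\le2H\varepsilon_k .$$
It follows that the vector
$$z_{2k}-y_k=-dy_k+(1-d)\varepsilon_k\omega_k+L_{2k}q+\varepsilon_k^{1/2}v_{2k}$$
has norm at most $2H\varepsilon_k/\gamma_k\le r/2$. This gives $a_{k+1}\ge2$. Inserting the same vector in (2.1) and using (4.4), we find
$$\varepsilon_k^{1/2}\langle\omega_k,v_{2k}\rangle\le d\langle\omega_k,y_k\rangle-(1-d)\varepsilon_k+\varepsilon_k^2+\varrho_k\Big(\frac{2H\varepsilon_k}{\gamma_k}\Big)^2\le\frac{\varepsilon_k}4-\varepsilon_k+\frac{\varepsilon_k}4 .$$
This proves (4.5).

*The measure is infinite.* Suppose that $u=-B^\star p$, where $p=Pz$ and $P$ solves (2.2) with $\bar Q=0$. Then $v_{2k}=-\vartheta\varepsilon_k^{1/2}\int\varphi^2p$. By (4.5), the third quarter of stage $2k$ contains a time $s_k$ with $|p(s_k)|\ge1/(2\vartheta)$.

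Since $C_{2k+1}\ge I$, the cost of stage $2k+1$ is at least $\vartheta^2\int\varphi^2|p|^2$. These costs tend to zero. So there are times $s_k'$ in the third quarters of these stages with $p(s_k')\to0$.

The transition matrix $\Phi$ of $A$ satisfies $\|\Phi(\tau,s_k)\|\le\ell/\vartheta$ for $\tau\in[s_k,s_k']$. By (2.4),
$$p(s_k)=\Phi(s_k',s_k)^\star p(s_k')+\int_{[s_k,s_k')}\Phi(\tau,s_k)^\star\,dM\,z .$$
As $|z|\le1$, we obtain $\operatorname{tr}M([s_k,s_k'))\ge1/(2\ell)-|p(s_k')|$. The intervals $[s_k,s_k')$ are disjoint, so $M$ is not finite. This completes (b). ∎

## Appendix

Regularity cannot be dropped from Theorem 4.2, even when all boundary points are radial.

**Proposition A.1.** *Let $N\subset(1,2)$ be compact and of measure zero. There are a compact set $Z\subset\mathbb R^2$, star-shaped with respect to a ball, and smooth data satisfying H.4.1, with $h=\mathrm{id}$, such that the following holds. For every $\lambda\in N$, the value at $t=0$, $x=(\lambda/2,0)$ is finite, and the conclusion of Theorem 4.2 fails there.*

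*Proof.* Put $N'=N\cup\{1,2\}$ and
$$f=1+\sum_j\max(0,1-d_{N'}/\varepsilon_j),$$
where $\varepsilon_j\downarrow0$ so fast that $\int_1^2(f-1)<1$. Then $1/f$ is continuous on $[1,2]$ and vanishes exactly on $N'$. The function $\tau(\lambda)=\int_1^\lambda f$ is strictly increasing and satisfies $\tau(\lambda)<\lambda$. Its inverse, extended by constants, is a $C^1$ function $\psi:\mathbb R\to[1,2]$. We have $0\le\psi'\le1$, and $\psi'(\tau(\lambda))=0$ for $\lambda\in N$. Let
$$Z=\{(\zeta_1,\zeta_2):|\zeta_2|\le3,\ -1\le\zeta_1\le\psi(\zeta_2)\}.$$
The curved side is radial because $\psi(\zeta_2)-\zeta_2\psi'(\zeta_2)>0$. The straight sides and the four right-angled corners are radial too. By Proposition 4.6, $Z$ is star-shaped with respect to a ball. In particular, $\beta Z\subset\operatorname{int}Z$ for $0\le\beta<1$.

Take $m=1$, $R=1$, $Q=0$, $b=0$, and $B=\varphi\,(0,1)^\star$ with $\varphi$ supported in $(0,1)$. Take $A=aI$, where $a$ is smooth, positive on $(1,2)$, negative on $(2,3)$, zero elsewhere, and $\int_1^2a=\log2$. Then H.4.1 holds, and feasibility after time $1$ means $2z(1)\in Z$.

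From $x=(\lambda/2,0)$, the unique optimal control is therefore $\bar u=\frac12\tau(\lambda)\varphi\ne0$. Its trajectory meets $\partial Z$ only at time $2$, at the point $(\lambda,\tau(\lambda))$. For $\lambda\in N$, the only unit normal there is $(1,0)^\star$.

Suppose that the conclusion of Theorem 4.2 holds. Then $\kappa=0$ by (iv). By (2.3), $\langle\bar z,P\bar z\rangle$ is constant on $(2,\infty)$, so it vanishes there. Since $P\ge0$, so does $p=P\bar z$. By (2.4), $p$ is parallel to $(1,0)^\star$ on $[0,2]$. Thus $\bar u=-B^\star p=0$, a contradiction. ∎
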